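# Exact Blended Dynamics on Strongly Connected Digraphs by Static Funnel Coupling

Claude

*Autonomous unpublished manuscript*

***Abstract*— Strongly coupled heterogeneous agents follow the average of their vector fields if the coupling terms cancel in the sum. On a directed graph they generally do not cancel, and the average is biased. We remove this bias by a static, time-varying coupling that uses relative measurements only. It applies to globally Lipschitz agents on any digraph that is strongly connected at each instant, with unknown weights that are bounded above and below and may switch arbitrarily. The agents need a common clock and distinct private parameters, which are never transmitted. They need no auxiliary state, out-degree or network size. One-sided funnels are enforced on permanent edges, and gradient agents converge to a minimizer of the total cost whenever it is convex and has one. The gains grow exponentially in the inverse of the accuracy. In a frozen-time model with independent, identically distributed attractive couplings, we prove that superpolynomial growth is necessary. For strongly convex optimization, where agents can reshape their own drift, a randomized law needs only polynomial gains and has bounded inputs.**

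## I. Introduction

A useful way to design a network is to choose one differential equation that performs the task, and to split its vector field among the agents. Consider

$$\dot x_i=g_i(t,x_i)+u_i\in\mathbb R^n,\qquad i\in\mathcal N:=\{1,\dots,N\},\tag{1}$$

where $u_i$ depends on time and on the differences $e_{ij}:=x_j-x_i$ that agent $i$ can measure. Under strong symmetric coupling, all agents approximately follow the *blended dynamics* [1], [2]

$$\dot{\hat x}=\bar g(t,\hat x):=\frac1N\sum_{i=1}^Ng_i(t,\hat x).\tag{2}$$

With $g_i=-\partial f_i$, this is a gradient flow for $f=\sum_if_i$.

Lee, Berger, Trenn and Shim [3], [4] used funnel control [5] to make the approximation asymptotically exact without global information or an internal model. Their edge-wise funnel coupling needs an undirected graph and matching coupling functions at the two ends of each edge, so that $\sum_iu_i=0$. Without this identity the known couplings compute something else. Linear coupling on a digraph weights the agents by the left null vector of the Laplacian [6], and node-wise funnel coupling gives an implicit nonlinear mean [7].

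The remedies known for digraphs rely on additional information or variables. Push-sum [8] and the directed blended-dynamics design of [9] use out-degrees. Row-stochastic methods exchange of order $N$ auxiliary variables, on fixed graphs [10] and on time-varying ones [11], [12]. Randomized averaging [13], [14] stores and transmits random samples. None of these is a coupling of the form (1), and none is available to agents that only sense their relative states.

In this paper we show that the identity $\sum_iu_i=0$ is unnecessary. An agent whose gain is far below all others leads the network, *whatever the strongly connected graph is*. If the logarithms of the gains oscillate with a growing amplitude and at separated frequencies, each agent leads for a fraction $1/N$ of the time. The resulting motion is (2), with equal weights (Theorem 5). To our knowledge, this is the first static diffusive coupling with this property on unknown unbalanced digraphs, even fixed ones. The mechanism is a deterministic relative of leader election by random priorities and of the dominance of the deepest trap in Bouchaud's model [15].

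The methods in [8], [11], [12] also tolerate graphs that are only jointly connected, and they do not use unbounded coupling gains. Our law needs connectivity at each instant and, like [3], a common clock and unbounded gains.

Section II states the assumptions and two basic lemmas. Section III contains the main result. Section IV studies how large the gains must be, Section V gives an example, and Section VI concludes.

*Notation:* We write $[s]_+:=\max\{s,0\}$, and $x_i^p$ for the $p$-th component of $x_i$. For $x=\mathrm{col}(x_1,\dots,x_N)$, let $\Delta(x):=\max_{i,j}\|x_i-x_j\|_\infty$. The Euclidean norm is $\|\cdot\|$, and the gradient $\partial f$ has components $\partial_pf$. The letter $C$ denotes constants that may change from line to line. They may depend on the network, the design and the initial state, but not on time. Solutions are understood in the sense of Carathéodory, and differential inequalities hold almost everywhere.

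## II. Problem Setting and Preliminaries

Let $N\ge2$. An edge $(j,i)$ means that agent $i$ measures $e_{ij}$.

**Assumption 1:** The weights $a_{ij}:\mathbb R_{\ge0}\to\{0\}\cup[\underline a,\bar a]$ are measurable, with $\underline a>0$ and $a_{ii}=0$. For every $t$, the digraph with edge set $\mathcal E(t):=\{(j,i):a_{ij}(t)>0\}$ is strongly connected. //

There is no dwell time and no balance condition. The bounds $\underline a,\bar a$ do not enter the design.

**Assumption 2:** Each $g_i$ is globally Lipschitz in $(t,x)$, and $g_i(\cdot,0)$ is bounded. //

Funnels are imposed on an arbitrary, possibly empty, set $\mathcal E_0\subseteq\bigcap_t\mathcal E(t)$ of permanent edges. On a fixed graph one may take all edges. Let $\chi_{ij}=1$ if $(j,i)\in\mathcal E_0$, and $\chi_{ij}=0$ otherwise. The *funnel objective* is

$$e_{ij}^p(t)<\psi_{ij}(t)\qquad\text{for all }(j,i)\in\mathcal E_0\text{ and all }p.\tag{3}$$

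**Assumption 3:** We have $\psi_{ij}=b_{ij}\psi$ with constants $b_{ij}>0$, where $\psi$ is positive and continuously differentiable, and $\psi,\dot\psi$ are bounded. Condition (3) holds at $t=0$. //

For an undirected graph and $b_{ij}=1$, (3) is the two-sided objective of [3]. For a strongly connected $\mathcal E_0$ of diameter $d$ and $b_{ij}=1$, it gives $\Delta(x(t))<d\,\psi(t)$.

**Remark 1:** Something must break the symmetry between the agents, as observed in [16]. Take two groups, each a directed cycle of agents with a common vector field. Let every agent also measure one agent of the other group, and start all agents at zero. Under identical deterministic laws with unique solutions, the trajectories do not depend on the sizes of the groups, whereas (2) does. //

We often use the maximum principle. If scalars $y_i$ satisfy $\dot y_i=d_i+\sum_jc_{ij}(y_j-y_i)$ with $c_{ij}\ge0$, then

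$$\tfrac{d}{dt}\max_iy_i\le\max_id_i,\qquad\tfrac{d}{dt}\min_iy_i\ge\min_id_i.\tag{4}$$

Let $\Omega$ be the set of all $(t,x)$, $t\ge0$, that satisfy (3). On $\Omega$, define the slacks $\sigma_{ij}^p:=\psi_{ij}-e_{ij}^p$ and the sums $B_i^p:=\sum_{j:(j,i)\in\mathcal E_0}1/\sigma_{ij}^p$.

**Lemma 2:** Let Assumption 3 hold. Consider $\dot x_i^p=d_i^p(t,x)+u_i^p(t,x)$, with a right-hand side that is measurable in $t$, and bounded and Lipschitz in $x$ on compact subsets of $\Omega$. Suppose that $|d_i^p|\le L(1+\|x\|_\infty)$, that $u_i^p=\sum_jc_{ij}^pe_{ij}^p$ with $c_{ij}^p\ge0$, and that on each bounded subset of $\Omega$

$$C^{-1}B_i^p-C\le u_i^p\le CB_i^p+C.$$

Then the solution exists and satisfies (3) for all $t\ge0$, and

$$1+\|x(t+h)\|_\infty\le e^{Lh}(1+\|x(t)\|_\infty),\qquad t,h\ge0.\tag{5}$$

//

Contraction estimates for switching digraphs, such as [17], depend on an upper bound for the weights. We need one that is uniform in arbitrarily different node gains. Part (b) below says that the *second* smallest gain already guarantees the rate.

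**Lemma 3:** Let Assumption 1 hold and $0<\alpha\le\beta$. There is $\varepsilon=\varepsilon(N,\alpha,\beta)\in(0,1)$ with the following property. Let $y:[t_0,t_0+h]\to\mathbb R^N$ be absolutely continuous with

$$\dot y_i=d_i(t)+k_i\sum_jc_{ij}(t)(y_j-y_i),$$

where $|d_i|\le G$, $c_{ij}\ge0$, and the $k_i>0$ are constants. Suppose that one of the following holds.

(a) $k_ih\ge1$ for all $i$; $c_{ij}\le\beta$ whenever $y_j<y_i$; and $c_{ij}\ge\alpha$ whenever $y_j>y_i$ and $(j,i)\in\mathcal E(t)$.

(b) $k_ih\ge1$ for all $i$ except possibly one index $\ell$; $c_{ij}\le\beta$ always; and $c_{ij}\ge\alpha$ whenever $(j,i)\in\mathcal E(t)$.

Then $\Delta(y(t_0+h))\le(1-\varepsilon)\Delta(y(t_0))+4Gh$. //

Both lemmas are proved in the Appendix.

## III. Funnel Coupling with Oscillating Gains

We propose the coupling

$$u_i^p=\kappa_i(t)\sum_{j=1}^Na_{ij}(t)\,\frac{e_{ij}^p}{\psi_{ij}(t)-\chi_{ij}[e_{ij}^p]_+}.\tag{6}$$

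Compared with the law of [3], the barrier is one-sided and each agent has a scalar gain. With the triangular wave $w(\vartheta):=2\,\mathrm{dist}(\vartheta,\mathbb Z)\in[0,1]$, this gain is

$$\kappa_i(t):=e^{\lambda(t)\,(1+w(\theta_i(t)))},\qquad\theta_i(t):=\int_0^te^{\omega_i\lambda(s)}\,ds.\tag{7}$$

It is a function of time that is fixed in advance.

**Assumption 4:** The numbers $\omega_i\in(0,1)$ are pairwise distinct. The function $\lambda:\mathbb R_{\ge0}\to[1,\infty)$ is continuously differentiable, $0\le\dot\lambda\le C\lambda^2$, and $\int_0^\infty dt/\lambda(t)<\infty$. //

Examples are $\lambda(t)=(1+t)^2$ and $\lambda(t)=e^{t^2}$. If each agent draws $\omega_i$ uniformly and independently, the numbers are distinct almost surely. Since $t/(2\lambda(t))\le\int_{t/2}^tds/\lambda(s)$, we have $\lambda(t)/t\to\infty$.

To see the idea, put $k_i:=\kappa_i/\psi$ and let $k_{(1)}\le k_{(2)}$ be the two smallest of these gains. By Lemma 3(b), the disagreement is of order $1/k_{(2)}$. The input of the weakest agent is then of order $k_{(1)}/k_{(2)}$, which is small on average. This agent therefore follows its own vector field, and the others follow it. The next lemma, also proved in the Appendix, shows that the agents take equal turns.

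**Lemma 4:** Let Assumption 4 hold. Let $H(l,\vartheta)$ be locally Lipschitz on $[1,\infty)\times\mathbb R^N$ and $1$-periodic in each $\vartheta_i$, with $|H|+|\partial_lH|\le C$ and $|\partial_{\vartheta_i}H|\le Cl$. Put $\bar H(l):=\int_{[0,1]^N}H(l,\vartheta)\,d\vartheta$. Then, for $0\le s\le t\le s+1$,

$$\Big|\int_s^t\big(H(\lambda(\tau),\theta(\tau))-\bar H(\lambda(\tau))\big)\,d\tau\Big|\le\frac{C}{\lambda(s)}.\qquad//$$

Let $\phi(t,s,z)$ be the solution of (2) with $\phi(s,s,z)=z$, and let $M(t):=1+\max_{\tau\le t}\|x(\tau)\|_\infty$.

**Theorem 5:** Under Assumptions 1–4, the solution of (1), (6), (7) exists for all $t\ge0$ and has the following properties.

(i) The funnel objective (3) holds for all $t\ge0$, and

$$\Delta(x(t))/\psi(t)\le CM(t)e^{-\lambda(t)}\to0.$$

(ii) For all $i\in\mathcal N$ and $0\le s\le t\le s+1$,

$$\|x_i(t)-\phi(t,s,x_1(s))\|\le CM(s)/\lambda(s).\tag{8}$$

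(iii) If the weights are constant and the solution is bounded, then the inputs are bounded. More precisely, as $t\to\infty$,

$$|u_i^p|\le\max_j|g_j^p(t,x_j)-g_i^p(t,x_i)|+o(1).\qquad//$$

*Proof:* For $(j,i)\in\mathcal E_0$, the fraction in (6) differs from $\psi_{ij}/\sigma_{ij}^p$ by a term that is bounded on bounded subsets of $\Omega$. Lemma 2 therefore gives global existence, (3), and $M(t+h)\le e^{Lh}M(t)$. In particular, $Me^{-\lambda}\to0$. It suffices to prove the estimates for large times, since $C$ can be enlarged to cover a compact interval.

*Step 1: The gains vary slowly.* Let $h_0:=\psi e^{-\lambda}$, so that $1/k_i\le h_0\to0$. Let $\bar\omega:=\max_i\omega_i<1$. From (7), $|\dot\kappa_i/\kappa_i|\le2\dot\lambda+2\lambda e^{\bar\omega\lambda}$. Hence

$$h_0\Big(1+\Big|\frac{\dot\kappa_i}{\kappa_i}\Big|+\Big|\frac{\dot\psi}{\psi}\Big|\Big)\le C\lambda^2e^{-(1-\bar\omega)\lambda}\le\frac C\lambda.\tag{9}$$

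Also $\dot h_0=(\dot\psi-\psi\dot\lambda)e^{-\lambda}\to0$. Consequently, on $[t,t+h_0(t)]$ each of $h_0$, $k_i$ and $M$ changes by a factor $1+o(1)$ as $t\to\infty$.

*Step 2: Disagreement.* We prove, first for $q=1$ and then for $q=2$, that

$$\Delta(x(t))\le CM(t)/k_{(q)}(t).\tag{10}$$

Starting from a large $t_0$, put $t_{m+1}:=t_m+1/k_{(q)}(t_m)$. Then $t_m\to\infty$, because $k_{(q)}$ is bounded on compact intervals. On $[t_m,t_{m+1}]$, the components $y_i=x_i^p$ satisfy the equation of Lemma 3 with gains $k_i(t_m)$, with $G=CM(t_m)$, and with

$$c_{ij}(t)=\frac{k_i(t)}{k_i(t_m)}\cdot\frac{a_{ij}(t)}{b_{ij}-\chi_{ij}[e_{ij}^p]_+/\psi}.$$

The first factor lies in $[1/2,2]$. Take $\alpha=\underline a/(2\max b_{ij})$ and $\beta=8\bar a/\min b_{ij}$.

For $q=1$, condition (a) holds. By Step 1, the numbers $R_m:=\Delta(x(t_m))\,k_{(q)}(t_m)/M(t_m)$ satisfy

$$R_{m+1}\le(1+o(1))\big((1-\varepsilon)R_m+C\big),$$

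and so they are bounded. Using (4) between the times $t_m$, we obtain (10) for $q=1$. This proves (i).

By (i), eventually $[e_{ij}^p]_+/\psi\le b_{ij}/2$. Condition (b) then holds for $q=2$, and the same recursion gives (10) for $q=2$.

*Step 3: The motion of the leader.* Define

$$\rho_i:=\frac{1/\kappa_i}{\sum_j1/\kappa_j},\qquad\xi:=\sum_i\rho_ix_i.$$

Then $\|x_i-\xi\|_\infty\le\Delta(x)\le CMh_0$. Since $\sum_i\dot\rho_i=0$,

$$\dot\xi-\sum_i\rho_ig_i(t,\xi)=\sum_i\rho_i\big(g_i(t,x_i)-g_i(t,\xi)\big)+\sum_i\dot\rho_i(x_i-\xi)+\sum_i\rho_iu_i.$$

We have $|\dot\rho_i|\le2\max_j|\dot\kappa_j/\kappa_j|$, so by (9) the first two sums on the right have norm at most $CM/\lambda$. For the last sum, $\rho_ik_i\le k_{(1)}$ and (10) give

$$\|\rho_iu_i\|\le C\rho_ik_i\Delta(x)\le CMk_{(1)}/k_{(2)}.$$

Because $e^{-|s|}\le\operatorname{sech}s$, the ratio $k_{(1)}/k_{(2)}$ is at most

$$J:=\sum_{i<j}\operatorname{sech}\big(\lambda\,(w(\theta_i)-w(\theta_j))\big).$$

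Therefore

$$\Big\|\dot\xi-\sum_i\rho_ig_i(t,\xi)\Big\|\le CM\Big(\frac1\lambda+J\Big).\tag{11}$$

The graph now enters only through $C$.

*Step 4: Averaging.* As functions of $(\lambda,\theta)$, both $\rho_i$ and $J$ satisfy the hypotheses of Lemma 4. By symmetry and $\sum_i\rho_i=1$, the mean of $\rho_i$ is exactly $1/N$. For a uniform phase, $w$ is uniform on $[0,1]$. Since $\int_{\mathbb R}\operatorname{sech}=\pi$, the mean of $J$ is at most $\binom N2\pi/\lambda$. Thus, for $s\le t\le s+1$,

$$\Big|\int_s^t\Big(\rho_i-\frac1N\Big)d\tau\Big|+\int_s^tJ\,d\tau\le\frac C{\lambda(s)}.$$

By (11) and Assumption 2, the function $\tau\mapsto g_i(\tau,\xi(\tau))$ and its derivative are bounded by $CM(s)$ on $[s,s+1]$. Integrate (11), and integrate $(\rho_i-1/N)g_i(\tau,\xi)$ by parts. This gives

$$\Big\|\xi(t)-\xi(s)-\int_s^t\bar g(\tau,\xi(\tau))\,d\tau\Big\|\le\frac{CM(s)}{\lambda(s)}.$$

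Gronwall's inequality and $\|x_i-\xi\|\le CM/\lambda$ yield (8).

*Step 5: Inputs.* Assume the hypotheses of (iii) and fix $p$. Write $u_i^p=\kappa_i\sum_ja_{ij}\mu_{ij}(s_{ij})$, where $s_{ij}:=e_{ij}^p/\psi_{ij}$ and $\mu_{ij}(s):=s/(1-\chi_{ij}[s]_+)$. For $|s|\le1/2$, the function $\mu_{ij}$ is continuously differentiable, $1\le\mu_{ij}'\le4$, and $|s\mu_{ij}'(s)-\mu_{ij}(s)|\le4s^2$. By (i) and $\kappa_i\le e^{2\lambda}$, we have $\kappa_is_{ij}^2\le C$.

The velocity $v:=\dot x$ is locally Lipschitz, and differentiation gives

$$\dot v_i^p=\tilde d_i^p+k_i\sum_j\frac{a_{ij}}{b_{ij}}\mu_{ij}'(s_{ij})(v_j^p-v_i^p),$$

$$\tilde d_i^p=\frac d{dt}g_i^p(t,x_i)+\frac{\dot\kappa_i}{\kappa_i}u_i^p-\frac{\dot\psi}\psi\big(u_i^p+O(1)\big).$$

An agent $j$ with the largest $x_j^p$ has $u_j^p\le0$, and one with the smallest has $u_j^p\ge0$. Comparing $v_i^p$ with their velocities shows that

$$|u_i^p|\le\max_j|g_j^p(t,x_j)-g_i^p(t,x_i)|+\Delta(v).\tag{12}$$

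Hence $\|u\|_\infty$ and $\|v\|_\infty$ are at most $C+\Delta(v)$, and (9) gives $h_0|\tilde d_i^p|\le o(1)(1+\Delta(v))$.

Take the times $t_m$ of Step 2 with $q=1$. Let $\delta_m:=\Delta(v(t_m))$, and let $D_m$ be the maximum of $\Delta(v)$ on $[t_m,t_{m+1}]$. By (4), $D_m\le\delta_m+o(1)(1+D_m)$, so eventually $1+D_m\le2(1+\delta_m)$. Lemma 3(a), applied to the components of $v$, now gives

$$\delta_{m+1}\le(1-\varepsilon)\delta_m+o(1)(1+\delta_m).$$

Thus $\delta_m\to0$ and $D_m\to0$, and (iii) follows from (12). ■

**Corollary 6:** Let Assumptions 1, 3 and 4 hold, and let $g_i=-\partial f_i$ be globally Lipschitz. Suppose that $f=\sum_if_i$ is convex and has a minimizer; the $f_i$ need not be convex. Then, under (6) and (7), all agents converge to one common minimizer $x^*$ of $f$. If $f/N$ is $\nu$-strongly convex and $\lambda(t)=e^{t^2}$, then $\|x_i(t)-x^*\|\le Ce^{-\nu t}$, which is the rate guaranteed for the centralized flow (2). //

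*Proof:* Let $S$ be the time-one map of (2). It is nonexpansive and fixes every minimizer. By (8), the points $y_m:=x_1(m)$ satisfy

$$\|y_{m+1}-Sy_m\|\le CM(m)/\lambda(m).$$

Fix a minimizer $z$ and put $K_m:=1+\max_{l\le m}\|y_l-z\|$. Since $\Delta(x)$ is bounded, (5) gives $M(m)\le CK_m$. Hence $K_{m+1}\le(1+C/\lambda(m))K_m$, and $M$ is bounded because $\sum_m1/\lambda(m)<\infty$.

It follows that $\|y_{m+l}-S^ly_m\|\le C\sum_{j\ge m}1/\lambda(j)$ for all $l$. Every trajectory of the gradient flow of a convex function with a minimizer converges to a minimizer [18]. So $(y_m)$ is a Cauchy sequence whose limit is a minimizer, and (8) gives convergence of all $x_i(t)$.

In the strongly convex case, $\|y_{m+1}-x^*\|\le e^{-\nu}\|y_m-x^*\|+Ce^{-m^2}$. Together with (8), this gives the rate. ■

**Remark 7:** The results hold for every weight signal satisfying Assumption 1, including one chosen with knowledge of the gains. Unknown scalar input gains in a compact subset of $(0,\infty)$ can be absorbed in $a_{ij}$. Even on an undirected graph, the two ends of an edge therefore no longer have to match their weights or funnel widths. //

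## IV. The Size of the Gains

In Theorem 5, the accuracy $1/\lambda$ is obtained with gains that differ by factors up to $e^\lambda$. We first show that, in the usual frozen-time description of strong coupling, a superpolynomial range is unavoidable.

Consider scalar agents with constant drifts on a directed cycle,

$$\dot x_i=g_i+\mu_i\big((x_{i-1}-x_i)/b_i\big),\qquad x_0:=x_N.$$

Here $\mu_i$ is an increasing homeomorphism from an open interval onto $\mathbb R$ with $\mu_i(0)=0$. A motion with constant differences has a common velocity $v$, the unique root of

$$\sum_ib_i\,\mu_i^{-1}(v-g_i)=0.\tag{13}$$

This is the emergent velocity in the sense of [7]. We model uncoordinated agents by taking the $\mu_i$ independent and identically distributed. Their *gain range* is at most $R\ge2$ if there is a constant $k>0$ with $k\le s/\mu_i^{-1}(s)\le Rk$ for $0<|s|\le1$.

**Proposition 8:** In this model, let the gain range be at most $R$, and put $m:=\lceil\log_2R\rceil$.

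(i) For $N=3$ and $b=(1,1,4)$, one of the drifts $g=(1,1,0)$ and $g=(0,0,1)$ gives $|\mathbb Ev-\bar g|\ge1/(24m^2)$.

(ii) If the $\mu_i$ are linear, then $N=2$, $b=(1,4)$ and $g=(1,0)$ give $|\mathbb Ev-\bar g|\ge2/(9m)$. //

*Proof:* (i) Let $v,v'\in[0,1]$ be the two velocities. Fix $s\in(0,1)$, and put $X_i:=-\mu_i^{-1}(s-1)>0$ and $Y_i:=\mu_i^{-1}(s)>0$. By (13), $v>s$ implies $\max\{X_1,X_2\}>2Y_3$, and $v'<s$ implies $\max\{Y_1,Y_2\}>2X_3$.

Let $X,Y$ be the quantile functions of $X_i,Y_i$. The sets $A:=\{(x,y):X(x)>2Y(y)\}$ and $A':=\{(x,y):Y(y)>2X(x)\}$ are disjoint subsets of $(0,1)^2$. By independence,

$$\mathbb P(v>s)+\mathbb P(v'<s)\le\iint(2x\,1_A+2y\,1_{A'})\,dx\,dy.$$

The integrand is at most $2\max\{x,y\}$, whose integral is $4/3$.

Split $(0,1)$ into at most $2m$ intervals $I$ on each of which both $X$ and $Y$ vary by a factor at most $2$. A square $I\times I$ cannot contain both $(x,y)\in A$ and $(x',y')\in A'$, since then

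$$X(x)>2Y(y)\ge Y(y')>2X(x')\ge X(x).$$

So on one of the two triangles of the square, the integrand falls short of $2\max\{x,y\}$ by at least $2|x-y|$. The total loss is at least $\sum_I|I|^3/3\ge1/(12m^2)$. Integration over $s$ gives

$$\mathbb Ev+1-\mathbb Ev'\le\frac43-\frac1{12m^2}.$$

The two averages $\bar g$ are $2/3$ and $1/3$, so (i) follows.

(ii) Write $\mu_i^{-1}(s)=r_is$ and $\tau:=r_1/r_2$. Then $v=\tau/(\tau+4)$, and $\mathbb E[\tau/(\tau+1)]=1/2$ by symmetry. Thus

$$\frac12-\mathbb Ev=\mathbb E\frac{3\tau}{(\tau+1)(\tau+4)}\ge\frac29\,\mathbb P\Big(\frac12\le\tau\le2\Big).$$

Split the range of $r_i$ into $m$ intervals with endpoint ratio at most $2$. Both $r_i$ fall in the same interval with probability at least $1/m$. ■

For $\mathcal E_0=\emptyset$, the law (6), frozen with independent uniform phases, is linear and has $R=e^\lambda$. Its emergent velocity is within $O(J)$ of the drift of the weakest agent, so its bias is $O(1/\log R)$. This is the best order for linear couplings in the model. The proposition does not cover couplings with memory, or couplings that vary as fast as the consensus process.

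In optimization, an agent knows its own gradient and may reshape its drift. This freedom removes the exponential cost. We combine rectified coupling, under which the network moves with its fastest member, with the idea of obtaining a sum from an extremum of random variables [13], [14].

Let $\psi(t)=e^{-rt}$ with $r>0$, and let $t_m:=(\log m)/(2r)$ for $m\ge1$. Put $\varsigma=+1$ on the first half of the slot $[t_m,t_{m+1})$ and $\varsigma=-1$ on the second half. Let the private numbers $U_{i,m}$ be independent and uniform on $(0,1)$, and define $A_i^{p,\varsigma}(z):=1+[-\varsigma\,\partial_pf_i(z)]_+$. On the $m$-th slot, agent $i$ runs

$$\dot x_i^p=\varsigma\,U_{i,m}^{1/A_i^{p,\varsigma}(x_i)}+\varsigma\,m^{3/2}\sum_ja_{ij}(t)[\varsigma e_{ij}^p]_++\sum_{j:(j,i)\in\mathcal E_0}\frac{[2e_{ij}^p-\psi_{ij}]_+}{\psi_{ij}-e_{ij}^p}.\tag{14}$$

The gain $m^{3/2}$ is at most $\psi(t)^{-3}$.

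**Theorem 9:** Let Assumptions 1 and 3 hold with $\psi(t)=e^{-rt}$. Let each $\partial f_i$ be globally Lipschitz, and let $f$ be strictly convex with minimizer $x^*$. For every realization, the solution of (14) is global and satisfies (3), $\dot x$ is bounded, and the last sum in (14) eventually vanishes. Almost surely, $x_i(t)\to x^*$ for all $i$. If $f$ is strongly convex, there is a deterministic $\gamma>0$ such that $\|x_i(t)-x^*\|=O(\psi(t)^\gamma)$ almost surely. //

*Proof:* The first term in (14) is bounded by $1$, and the last fraction equals $[\psi_{ij}/\sigma_{ij}^p-2]_+$. So Lemma 2 applies. The constants in the next three paragraphs do not depend on the realization.

The slot length $h_m$ lies in $[1/(4rm),1/(2rm)]$. For large $m$, divide each half-slot into $n_m:=\lfloor m^{3/2}h_m/2\rfloor\ge\sqrt m/C$ equal intervals. Their length lies in $[m^{-3/2},2m^{-3/2}]$. On the first half, Lemma 3(a) applies with $k_i=m^{3/2}$, $G=1$ and $\alpha=\beta=\underline a$. After $l$ intervals,

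$$\Delta(x)\le(1-\varepsilon)^l\Delta(x(t_m))+Cm^{-3/2}.\tag{15}$$

By (4), $\Delta(x)$ grows by at most $h_m$ on the second half. Hence $\Delta(x)\le C/m$ on the $m$-th slot. There $\psi\ge(m+1)^{-1/2}$, so the last sum in (14) vanishes for large $m$. The argument for (15) then applies to $-x$ on the second half, and we obtain $\Delta(x)\le Cm^{-3/2}$ on the whole slot. In particular, $\dot x$ is bounded for large times.

Put $y_m:=x_1(t_m)$ and $Z_i^{p,\pm}:=U_{i,m}^{1/A_i^{p,\pm}(y_m)}$. The map $a\mapsto U^{1/a}$ is $1$-Lipschitz on $[1,\infty)$, so the first term in (14) is $\pm Z_i^{p,\pm}+O(1/m)$. On the first half, the coupling is nonnegative, so $\dot x_i^p\ge Z_i^{p,+}-C/m$ for every $i$. By (4), $\max_ix_i^p$ grows at rate at most $\max_iZ_i^{p,+}+C/m$. The second half is symmetric. With the bound on $\Delta(x)$, this gives

$$y_{m+1}^p-y_m^p=\frac{h_m}2\Big(\max_iZ_i^{p,+}-\max_iZ_i^{p,-}\Big)+O(m^{-3/2}).$$

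Let $\mathbb E_m$ denote expectation given the draws before slot $m$, and let $A^{p,\pm}:=\sum_iA_i^{p,\pm}(y_m)$. Conditionally, $\max_iZ_i^{p,\pm}$ has distribution function $z^{A^{p,\pm}}$ on $[0,1]$ and mean $A^{p,\pm}/(1+A^{p,\pm})$. Since $A^{p,+}-A^{p,-}=-\partial_pf(y_m)$,

$$\mathbb E_my_{m+1}-y_m=-h_mD(y_m)\partial f(y_m)+O(m^{-3/2}).$$

Here $D$ is diagonal, with positive continuous entries $1/\big(2(1+A^{p,+})(1+A^{p,-})\big)$. Put $V_m:=f(y_m)-f(x^*)$ and $W:=\partial f^\top D\,\partial f$. Lipschitz continuity of $\partial f$ gives $\|\partial f(y_m)\|\le C(1+V_m)$, and then

$$\mathbb E_mV_{m+1}\le(1+Cm^{-3/2})V_m-h_mW(y_m)+Cm^{-3/2}.\tag{16}$$

We use the Robbins–Siegmund theorem [19]. If nonnegative adapted sequences satisfy $\mathbb E_mV_{m+1}\le(1+\beta_m)V_m-\zeta_m+\eta_m$ and $\sum(\beta_m+\eta_m)<\infty$ almost surely, then almost surely $V_m$ converges and $\sum\zeta_m<\infty$. A convex function with a unique minimizer has bounded sublevel sets, so $(y_m)$ is bounded. As $\sum h_m=\infty$, we have $W(y_m)\to0$ along a subsequence, which must tend to $x^*$. Thus $V_m\to0$, and $x_i(t)\to x^*$.

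If $f$ is strongly convex, choose $\gamma\in(0,1/2)$ such that $h_mW(y_m)\ge\gamma V_m/m$ whenever $\|y_m-x^*\|\le1$. Let $\iota_m$ be the indicator of $\|y_m-x^*\|>1$; it is almost surely summable. By (16), $\tilde V_m:=m^\gamma V_m$ satisfies

$$\mathbb E_m\tilde V_{m+1}\le(1+\iota_m+Cm^{-3/2})\tilde V_m+Cm^{\gamma-3/2}.$$

So $\tilde V_m$ is almost surely bounded. Therefore $\|y_m-x^*\|=O(m^{-\gamma/2})=O(\psi(t_m)^\gamma)$, and $\|x_i(t)-y_m\|\le C/m$ on the slot completes the proof. ■

## V. Example: Least Squares on an Unbalanced Digraph

Take the data of [3]: $f_i(x)=\frac12(P_ix-Q_i)^2$ with $P=(1,1,2,2,1)$ and $Q=(1,10,20,18,100)$, so that $x^*=17$. Connect the agents by the cycle $1\to2\to3\to4\to5\to1$ and the edges $1\to3$, $1\to4$, $1\to5$, all with unit weight.

The left null vector of the Laplacian is proportional to $(8,1,1,2,4)$. As a common linear gain tends to infinity, the equilibrium therefore tends to the weighted solution $530/25=21.2$.

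Now use (6) and (7), with funnels on all edges and initial states inside them. By Corollary 6, all agents converge to $17$. The local gradients at $x^*$ are $(16,7,28,32,-83)$, so Theorem 5(iii) gives $\limsup_{t\to\infty}|u_i(t)|\le115$. With funnels on the cycle only, the limit is still $17$ when the other three edges switch on and off arbitrarily.

## VI. Conclusion

Exact blended dynamics do not require a conservation law. With a common clock and distinct private frequencies, a static diffusive coupling gives equal weight to all Lipschitz agents on any network satisfying Assumption 1, and it enforces funnels on the permanent edges. The price is a very large gain range. In the frozen-time model this range is of the right logarithmic order for linear couplings, and for strongly convex optimization it can be reduced to a polynomial one. We have not closed the gap between $1/\log R$ and $1/\log^2R$ for nonlinear couplings, and we have not treated measurement noise or delays.

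## Appendix: Proofs of Lemmas 2–4

*Proof of Lemma 2:* By (4), $\frac d{dt}\|x\|_\infty\le L(1+\|x\|_\infty)$, which gives (5). Suppose that the maximal solution in $\Omega$ is defined on $[0,T)$ with $T<\infty$. It is then bounded. Fix $p$. For a directed walk $P$ in $\mathcal E_0$ from $j$ to $i$, let $S_P$ be the sum of the slacks along $P$. Thus $S_P$ is the sum of the funnel widths along $P$ minus $x_j^p-x_i^p$.

We show by downward induction on $l=N,\dots,1$ that $\inf_{[0,T)}S_P>0$ for all walks with $l$ edges. A walk with $N$ edges contains a cycle. The slacks on a cycle add up to the sum of its funnel widths, which is bounded away from zero on $[0,T]$. This settles $l=N$.

Suppose that $S_{P'}\ge2\eta>0$ for all walks $P'$ with $l+1$ edges, and let $P$ have $l$ edges. Whenever $S_P<\eta$, every edge of $\mathcal E_0$ entering $j$ has slack greater than $\eta$, since it can be prepended to $P$. Hence $B_j^p\le N/\eta$. The last edge of $P$ gives $B_i^p\ge1/S_P$. At such times,

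$$\dot S_P\ge\frac1{CS_P}-C.$$

Therefore $S_P\ge\min\{S_P(0),\eta,C^{-2}\}$, which completes the induction.

The case $l=1$ shows that the solution stays in a compact subset of $\Omega$. This contradicts maximality. ■

*Proof of Lemma 3:* We use a logarithmic estimate, in the spirit of those of Nash and Moser for parabolic equations. Choose $\varepsilon\in(0,1/4]$ so small that

$$4\varepsilon(1+Q)^N\le1,\qquad\text{where }Q:=\frac{2N}\alpha\Big(N\beta+\log\frac3\varepsilon\Big).$$

Let $\delta:=\Delta(y(t_0))$. If $\delta\le2Gh$, the claim follows from (4). Otherwise put

$$z_i:=\varepsilon+\frac{y_i-\min_jy_j(t_0)+G(t-t_0)}\delta,\qquad z_i':=\varepsilon+\frac{\max_jy_j(t_0)-y_i+G(t-t_0)}\delta.$$

Then $\dot z_i\ge k_i\sum_jc_{ij}(z_j-z_i)$, and likewise for $z'$. So $\min_iz_i$ and $\min_iz_i'$ are nondecreasing, and both start at $\varepsilon$. Moreover $1\le z_i+z_i'\le3$, so all these variables lie in $[\varepsilon,3]$.

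Define $Q_i(t):=\sum_{j:(j,i)\in\mathcal E(t)}[z_j/z_i-1]_+$. In both cases (a) and (b),

$$\frac1{k_i}\frac d{dt}\log z_i\ge\alpha Q_i-N\beta.$$

If $k_ih\ge1$, integration shows that the mean of $Q_i$ over the interval is at most $Q/(2N)$. In case (b), the same holds for the quantity $Q_i'$ formed from $z'$. Adding these at most $2N$ estimates, we find one time $t^*$ at which all the quantities concerned are at most $Q$.

We claim that $\min_iz_i\ge2\varepsilon$ or $\min_iz_i'\ge2\varepsilon$ at $t^*$. In case (b), $z_\ell+z_\ell'\ge1$, so by symmetry we may assume $z_\ell\ge1/2$. In case (a), either all $z_i'\ge1/2$ and the claim holds, or we can choose $\ell$ with $z_\ell\ge1/2$. On each edge $(j,i)\in\mathcal E(t^*)$ with $i\ne\ell$, we have $z_i\ge z_j/(1+Q)$. Following simple paths from $\ell$ gives

$$\min_iz_i\ge\tfrac12(1+Q)^{-N}\ge2\varepsilon,$$

which proves the claim. By monotonicity, at time $t_0+h$,

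$$3\varepsilon\le\min_iz_i+\min_iz_i'=2\varepsilon+1+\frac{2Gh-\Delta(y(t_0+h))}\delta.$$

Rearranging gives the result. ■

*Proof of Lemma 4:* We apply classical periodic averaging to one phase at a time. By mollification we may assume that $H$ is smooth, since the estimate depends on $H$ only through the stated bounds. Relabel the agents so that $\omega_0:=0<\omega_1<\dots<\omega_N$, and put $\gamma:=\min_m(\omega_m-\omega_{m-1})>0$.

Let $H_m$ be the mean of $H$ over $\vartheta_{m+1},\dots,\vartheta_N$, so that $H_N=H$ and $H_0=\bar H$. The difference $H_m-H_{m-1}$ has zero mean in $\vartheta_m$. Its primitive $P_m(l,\vartheta_1,\dots,\vartheta_m)$ in that variable, vanishing at $\vartheta_m=0$, is therefore periodic and obeys bounds of the same form as $H$. Along $(\lambda(t),\theta(t))$,

$$\frac d{dt}\big(e^{-\omega_m\lambda}P_m\big)=H_m-H_{m-1}+e^{-\omega_m\lambda}\Big(\sum_{j<m}e^{\omega_j\lambda}\partial_{\vartheta_j}P_m+\dot\lambda\,(\partial_lP_m-\omega_mP_m)\Big).$$

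Both $e^{-\omega_m\lambda}P_m$ and the last term are bounded in modulus by $C\lambda^2e^{-\gamma\lambda}\le C/\lambda$. Sum over $m$, integrate over $[s,t]$, and use that $\lambda$ is nondecreasing. ■
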